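# Greedy Sensor Selection After a Change of Basis: Worst-Case Approximation Ratios at Low and High Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The `Ratio` algorithm of Liu et al. selects $k$ out of $N$ sensors for an $n$-dimensional linear model, after whitening the measurement vectors by the full Fisher information matrix (FIM). This article asks how much that change of basis is worth in the worst case, measured by the ratio of the optimal determinant to the greedy one. Suppose first that the redundancy $d=N-n$ is fixed and $N\to\infty$. For every budget $n\le k<N$, the worst-case ratio is exponential in $N$ without whitening, and we prove that it equals $N^{E(d,N-k)+o(1)}$ with whitening. The exponent is the value of an explicit convex program. It is at most $d/8$, and it equals $(d-1)/(\sqrt d+\sqrt2)^2$ when a single sensor is left out. For $N\ge2n$ and $k=n$, we show that the worst-case ratio per dimension is $\Theta(\min\{n,\log(N/n)\})$. Without whitening it equals $n$ whenever a Hadamard matrix of order $n$ exists.**

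***Index Terms*—Greedy sensor selection, change of basis, volume ratio, D-optimal design, approximation ratio.**

## I. Introduction

Sensor selection under the D-optimality criterion seeks $k$ out of $N$ measurement vectors whose FIM has the largest determinant. A greedy method first builds a basis, one dimension at a time, and then adds the remaining $k-n$ sensors. Its first phase depends on the coordinates of the parameter vector, although the optimal subset does not.

Liu et al. [1] remove this dependence by choosing coordinates in which the full FIM is the identity. Their `Ratio` algorithm improves on its unwhitened counterpart in simulations, but their analysis does not separate the two. The guarantee [1, eq. (45)] contains a multiple of $\log\epsilon$, where $\epsilon$ must be small in an instance-dependent way, and the authors point out that it cannot be compared with the unwhitened bound. It is therefore natural to ask whether the change of basis improves the worst case at all, and by how much.

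### A. Related Prior Works

Submodularity gives guarantees for regularized log-determinants [2]. The analogous bounds for column-pivoted QR depend on the smallest singular value [3]. For $k=n$, scale-free bounds are also available: greedy selection loses at most a factor $n^n$ in the determinant [4, Prop. 1], see also [5], [6]. Di Summa et al. [7] proved that greedy selection after ellipsoidal rounding loses $O(\log n)^n$, and that this is tight. The better factor $e^n$ is attained by rounding a convex relaxation [8]. For large budgets, greedy selection with repetitions is analyzed in [9].

The first phase of `Ratio` is pivoted QR on an orthonormal basis, as in Q-DEIM [10]. An averaging argument, familiar from greedy removal [11], [12], shows that it loses at most $\binom Nn$. To our knowledge, $\min\{n^n,\binom Nn\}$ was the best bound for this phase in terms of $N$ and $n$ alone. For fixed redundancy $d=N-n$, averaging thus gives the exponent $d$.

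### B. Contributions

1) For fixed $d$ and every budget $n\le k<N$, we determine the exponent of the worst-case ratio of the complete two-phase algorithm (Theorem 1). The upper bound is nonasymptotic and uniform in $d$.

2) We evaluate the exponent at the two extreme budgets and bound it in between (Proposition 1). Without the change of basis, no finite exponent exists (Proposition 2).

3) For $N\ge2n$ and $k=n$, we determine the worst-case ratio per dimension up to a universal constant (Theorem 2). This part adapts the method of [7].

Section II states the problem. Sections III and IV treat low and high redundancy, respectively. Section V gives examples and comparisons, and Section VI concludes.

*Notations:* Logarithms are natural. The vectors $\mathbf e_i$ form the canonical basis, $\mathbf 1$ is the all-ones vector, and $[\mathbf u]_i$ is the $i$th entry of $\mathbf u$. The matrix $\mathbf U_{\mathcal J}$ consists of the rows of $\mathbf U$ indexed by $\mathcal J$.

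## II. Problem Analysis and Statement

### A. The Algorithm and Its Approximation Ratio

Let $\boldsymbol\Phi\in\mathbb R^{N\times n}$ have full column rank. The change of basis replaces it by a matrix $\boldsymbol\Psi$ with the same column space, orthonormal columns, and rows $\boldsymbol\psi_i^{\mathrm T}$. The *volume ratio* of a subset $\mathcal S$ is

$$V(\mathcal S)=\det(\boldsymbol\Psi_{\mathcal S}^{\mathrm T}\boldsymbol\Psi_{\mathcal S})=\frac{\det(\boldsymbol\Phi_{\mathcal S}^{\mathrm T}\boldsymbol\Phi_{\mathcal S})}{\det(\boldsymbol\Phi^{\mathrm T}\boldsymbol\Phi)}\le 1 .$$

The `Ratio` algorithm [1, Algorithm 1] starts from the empty set and adds one sensor at a time. In the first $n$ steps it maximizes $\det(\boldsymbol\Psi_{\mathcal S}\boldsymbol\Psi_{\mathcal S}^{\mathrm T})$, the Fisher information intensity in the form [1, eq. (22)]. In the remaining steps it maximizes $V(\mathcal S)$. Let $\mathcal S^{(k)}$ be its output.

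*Definition 1 (Worst-Case Ratio):* For $n\le k<N$, let

$$\rho(N,n,k)=\sup\ \max_{|\mathcal O|=k}\frac{V(\mathcal O)}{V(\mathcal S^{(k)})},$$

where the supremum is over all $\boldsymbol\Phi$ and all ways of breaking ties. The ratio $\rho_0(N,n,k)$ is defined likewise for the same greedy rule applied directly to $\boldsymbol\Phi$, which is called `MPME` (modified) in [1].

### B. Reformulation Based on the Complementary Frame

Write $d=N-n$ for the redundancy and $j=N-k\in\{1,\dots,d\}$ for the number of sensors left out. Complete $\boldsymbol\Psi$ to an orthogonal matrix $[\boldsymbol\Psi\ \mathbf U]$, and let $\mathbf u_i^{\mathrm T}$ be the rows of $\mathbf U\in\mathbb R^{N\times d}$. Every $\mathbf U$ with orthonormal columns arises from some instance. The next lemma is the standard complementation of determinantal measures [13].

*Lemma 1:* If $\mathcal J$ is the complement of $\mathcal S$, then

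$$\det(\boldsymbol\Psi_{\mathcal S}\boldsymbol\Psi_{\mathcal S}^{\mathrm T})=\det(\mathbf U_{\mathcal J}^{\mathrm T}\mathbf U_{\mathcal J}),\qquad V(\mathcal S)=\det(\mathbf U_{\mathcal J}\mathbf U_{\mathcal J}^{\mathrm T}).$$

*Proof:* Use $\boldsymbol\Psi\boldsymbol\Psi^{\mathrm T}+\mathbf U\mathbf U^{\mathrm T}=\mathbf I$, the orthonormality of the columns, and $\det(\mathbf I-\mathbf{AB})=\det(\mathbf I-\mathbf{BA})$. ∎

Thus each step of the first phase deletes from $\mathcal J$ a vector of least *leverage* $\mathbf u_i^{\mathrm T}(\mathbf U_{\mathcal J}^{\mathrm T}\mathbf U_{\mathcal J})^{-1}\mathbf u_i$. Label the sensors so that $\mathbf u_m$ is deleted when $\mathcal J=\{1,\dots,m\}$, and put $\mathbf G_m=\sum_{i\le m}\mathbf u_i\mathbf u_i^{\mathrm T}$. The leverages sum to $d$, so for $m>d$,

$$\ell_m:=\mathbf u_m^{\mathrm T}\mathbf G_m^{-1}\mathbf u_m=\min_{i\le m}\mathbf u_i^{\mathrm T}\mathbf G_m^{-1}\mathbf u_i\le \frac dm. \tag{1}$$

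Since $\det\mathbf G_{m-1}=(1-\ell_m)\det\mathbf G_m$, it follows that

$$\frac{\det\mathbf G_m}{\det\mathbf G_d}\le\binom md\le\Big(\frac{em}{d}\Big)^d. \tag{2}$$

As $\mathbf G_N=\mathbf I$ and $V(\mathcal S^{(k)})\ge V(\mathcal S^{(n)})=\det\mathbf G_d$, this recovers the averaging bound $\rho\le\binom Nd$.

*Definition 2 (Loss Exponent):* Let

$$\mathcal K=\Big\{\mathbf v\in\mathbb R^d:\ v_i\le1\ \ \forall i,\quad \sum_iv_i^2\le\sum_iv_i\Big\},\qquad h(\mathbf c)=\max_{\mathbf v\in\mathcal K}\mathbf c^{\mathrm T}\mathbf v .$$

Let $\mathcal W=\{\boldsymbol\omega\in[0,1]^d:\mathbf 1^{\mathrm T}\boldsymbol\omega=j\}$ and $\mathbf c_q=\sum_{q<i\le j}\mathbf e_i$. The loss exponent is

$$E(d,j)=\min_{\boldsymbol\omega\in\mathcal W}\ \max_{0\le q\le j}\ h(\mathbf c_q-\boldsymbol\omega). \tag{3}$$

The quadratic constraint in $\mathcal K$ describes the ball with center $\frac12\mathbf 1$ and radius $\frac12\sqrt d$. Since $\mathbf 0\in\mathcal K$, we have $E\ge0$.

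*Remark 1 (What does $\mathcal K$ describe?):* Consider the ellipsoid of $\mathbf G_m/m$ as $\log m$ decreases. The points of $\mathcal K$ will turn out to be the long-run growth rates of its squared axes. The constraints $v_i\le1$ say that deleting vectors cannot enlarge $\mathbf G_m$. The ball expresses the greedy rule: one axis can shrink only while others grow.

## III. Theoretical Performance Analysis: Low Redundancy

### A. The Worst-Case Exponent

*Theorem 1:* There is a universal constant $C$ such that, for all $1\le j\le d$ and $N\ge2d$,

$$\log\rho(N,N-d,N-j)\le E(d,j)\log\frac Nd+Cd\sqrt{\log\frac Nd}. \tag{4}$$

For fixed $d$ and $j$, as $N\to\infty$,

$$\rho(N,N-d,N-j)=N^{E(d,j)+o(1)}. \tag{5}$$

*Proposition 1:* For all $1\le j\le d$, we have $E(d,j)\le\min\{j,d/8\}$. Moreover,

$$E(d,d)=\max_{1\le q\le d}\frac{\sqrt{qd}-q}{2},\qquad E(d,j)\ge\frac{j(d-j)}{(\sqrt d+\sqrt{2j})^2},$$

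and the last inequality is an equality for $j=1$.

*Proof:* See Appendix D. ∎

In particular, $E(d,d)=d/8$ when $4$ divides $d$, and $E(d,j)/j\to1$ when $j/d\to0$. The exponent is positive for every $j$ as soon as $d\ge2$.

### B. Analysis of the Two Phases

For real $x\in[m-1,m]$ with $m>d$, set $\mathbf G(x)=\mathbf G_{m-1}+(x-m+1)\mathbf u_m\mathbf u_m^{\mathrm T}$. In any fixed orthonormal basis of $\mathbb R^d$, write $\mathbf G(x)=\mathbf R(x)\mathbf R(x)^{\mathrm T}$, with $\mathbf R(x)$ upper triangular and of positive diagonal. For $\log d\le s\le\log N$, define

$$\beta_i(s)=\log\big(\mathbf R(e^s)_{ii}^2\big),\qquad \mathbf a(s)=\boldsymbol\beta(s)+(\log N-s)\mathbf 1 .$$

Then $\mathbf a(\log N)=\mathbf 0$. Each $\beta_i$ is nondecreasing, because $x'\le x$ implies that the triangular matrix $\mathbf R(x)^{-1}\mathbf R(x')$ has spectral norm at most one.

The first lemma confines the motion of $\mathbf a$ to $\mathcal K$.

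*Lemma 2:* Suppose that $t\ge2$, $e^{s_0}\ge4dt$, and $s_0+t\le\log N$. Then some $\mathbf v\in\mathcal K$ satisfies

$$\|\mathbf a(s_0)-\mathbf a(s_0+t)-t\mathbf v\|_1\le12d .$$

*Proof:* See Appendix A. ∎

The second lemma shows that the second phase nearly retains the $j$ largest eigenvalues of $\mathbf G_d$.

*Lemma 3:* Let $T=\log(N/d)$. For every $\boldsymbol\omega\in\mathcal W$,

$$\log V(\mathcal S^{(k)})\ge\boldsymbol\omega^{\mathrm T}\boldsymbol\beta(\log d)-d\big(2+\log(T+2)\big).$$

*Proof:* See Appendix B. ∎

The third lemma shows that every motion allowed by $\mathcal K$ can be realized closely enough.

*Lemma 4:* Fix $d$, $j$, and $\theta>0$. For all sufficiently large $N$, there is an instance on which `Ratio` loses a factor of at least $N^{E(d,j)-\theta}$, however ties are broken.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* By Lemma 4, it suffices to prove (4). Let $T=\log(N/d)$. If $T<16$, then (4) follows from $\log\rho\le d(T+1)$. Otherwise, put

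$$M=\lfloor\sqrt T\rfloor,\qquad t=T/M\in[\sqrt T,2\sqrt T],\qquad s_r=\log d+rt\quad(0\le r\le M).$$

Let $\mathbf z_r=\mathbf a(s_r)-\mathbf a(s_{r+1})$. Since $t\ge4$, we have $e^t\ge4t$, so Lemma 2 applies to $\mathbf z_r$ for $1\le r<M$.

Let $m_1>\dots>m_j$ be the sensors left out by an optimal set $\mathcal O$. Choose the orthonormal basis so that $\mathbf u_{m_q}\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_q)$ for all $q$. By Lemma 1,

$$V(\mathcal O)=\prod_{q=1}^j[\mathbf u_{m_q}]_q^2 .$$

Let $r_q$ be the least $r\ge1$ with $e^{s_r}\ge m_q$. Fix $q$, and abbreviate $\mathbf u=\mathbf u_{m_q}$, $s=s_{r_q}$, and $m=\max\{m_q,d\}\ge e^{s-t}$. The $q$th entry of $\mathbf R(e^s)^{-1}\mathbf u$ is $[\mathbf u]_q/\mathbf R(e^s)_{qq}$. Therefore

$$[\mathbf u]_q^2\,e^{-\beta_q(s)}\le\mathbf u^{\mathrm T}\mathbf G(e^s)^{-1}\mathbf u\le\mathbf u^{\mathrm T}\mathbf G_m^{-1}\mathbf u\le\frac dm\le d\,e^{t-s}.$$

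The third inequality is (1) when $m>d$. When $m=d$, it holds because leverages never exceed one. Hence $\log[\mathbf u]_q^2\le a_q(s)-T+t$.

Since $r_1\ge\dots\ge r_j$, the indicator vector of $\{q:r_q\le r\}$ equals $\mathbf c_{q(r)}$ for some $q(r)\in\{0,\dots,j\}$. Summing over $q$ gives

$$\log V(\mathcal O)\le\sum_{r=1}^{M-1}\mathbf c_{q(r)}^{\mathrm T}\mathbf z_r-jT+jt. \tag{6}$$

Now let $\boldsymbol\omega$ attain the minimum in (3). We have $\boldsymbol\beta(s_0)=\sum_{r=0}^{M-1}\mathbf z_r-T\mathbf 1$. Monotonicity and (2), with $m=\lceil de^t\rceil$, give

$$\boldsymbol\omega^{\mathrm T}\mathbf z_0\ge-\mathbf 1^{\mathrm T}\big(\boldsymbol\beta(s_1)-\boldsymbol\beta(s_0)\big)\ge-d(t+2).$$

Combining this with Lemma 3 and (6), we obtain

$$\log\frac{V(\mathcal O)}{V(\mathcal S^{(k)})}\le\sum_{r=1}^{M-1}(\mathbf c_{q(r)}-\boldsymbol\omega)^{\mathrm T}\mathbf z_r+O(d\sqrt T).$$

Because $\|\mathbf c_q-\boldsymbol\omega\|_\infty\le1$, Lemma 2 bounds each summand by $tE(d,j)+12d$. This proves (4). ∎

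## IV. Theoretical Performance Analysis: High Redundancy

The ellipsoid argument and the Hadamard example in this section follow Di Summa et al. [7]. The additional observation is that whitening alone confines most pivots to a range of order $N/n$, so no ellipsoidal rounding is needed.

*Theorem 2:* Let $N\ge2n$ and $T=\log(N/n)$. For a universal constant $c>0$,

$$c\min\{n,T\}\le\rho(N,n,n)^{1/n}\le\min\Big\{n,\ e^{1/(1+T)}\big(1+T+\log(1+T)\big)\Big\}.$$

If $T\to\infty$, $T=o(n)$, and $n$ ranges over orders of Hadamard matrices, then $\rho(N,n,n)^{1/n}=(1+o(1))T$.

*Proof: Upper bound.* Use the Gram–Schmidt basis of the selected vectors, and let $1\ge p_1\ge\dots\ge p_n$ be their squared residual norms. Then $V(\mathcal S^{(n)})=\prod_l p_l$, and every candidate $\boldsymbol\psi$ satisfies $\sum_{i\ge l}[\boldsymbol\psi]_i^2\le p_l$. Summing over the candidates gives $p_l\ge(n-l+1)/N$.

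For $0<\tau\le1$, put $\hat p_l=\max\{p_l,\tau\}$. Summation by parts gives

$$\sum_i\frac{[\boldsymbol\psi]_i^2}{\hat p_i}\le1+\sum_{l=2}^n\Big(1-\frac{\hat p_l}{\hat p_{l-1}}\Big)\le\min\{n,\,1+\log(1/\tau)\}=:Q .$$

By Hadamard's inequality, every $n$-subset has volume ratio at most $Q^n\prod_l\hat p_l$. Also,

$$\prod_l\frac{\hat p_l}{p_l}\le\prod_{i=1}^n\max\Big\{1,\frac{\tau N}i\Big\}\le e^{\tau N}.$$

The two bounds follow by letting $\tau\to0$ and by taking $\tau=e^{-T}/(1+T)$.

*Lower bound.* Since $\rho\ge1$, we may assume $N\ge5n$. Take an orthogonal matrix $\mathbf H$ whose squared entries are at most $\chi/n$. The discrete Hartley matrix gives $\chi=2$ for all $n$, and a normalized Hadamard matrix gives $\chi=1$. Put $M=\lfloor N/n\rfloor-2$, define $z>0$ by $(1+z)e^z=M$, and set

$$\Lambda=\frac n\chi(1-e^{-z/n})\le z,\qquad p_l=\frac{e^{-z(l-1)/n}}{1+\Lambda}>\frac1M,\qquad \mathbf D=\operatorname{diag}(\sqrt{p_l}).$$

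The instance consists of the following vectors, padded with zero vectors:

- the columns of $\mathbf D$;
- the columns of $\sqrt\Lambda\,\mathbf{DH}$;
- $M$ copies of $\sqrt{(1-(1+\Lambda)p_l)/M}\;\mathbf e_l$ for each $l$.

Its full FIM is $\mathbf I$. Suppose that the first $l-1$ columns of $\mathbf D$ have been selected. The squared residuals in the second group are at most $(\Lambda\chi/n)\sum_{i\ge l}p_i<p_l$, and those in the third group are at most $1/M<p_l$. Thus `Ratio` selects all columns of $\mathbf D$, whereas the second group has a determinant larger by the factor $\Lambda^n$.

Finally, $z\ge\frac12\log M$ gives $\Lambda\ge c\min\{n,T\}$. In the stated limit, $z=T-O(\log T)$ and $\chi=1$ give $\Lambda=(1+o(1))T$. ∎

## V. Examples and Discussions

### A. A Toy Example

Let $d=2$ and $j=1$, so that $k=N-1$. In the construction of Appendix C, use the velocity $(1,0)$ for the first $3/8$ of the logarithmic time and the velocity $(-1/5,2/5)$ for the rest. Both lie in $\mathcal K$. The first coordinate peaks at $3/8$, and both coordinates end at $1/4$.

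Up to arbitrarily small changes in the exponents, leaving out the best sensor retains the volume ratio $N^{-5/8}$, while `Ratio` retains only $N^{-3/4}$. The gap matches $E(2,1)=1/8$.

Table I lists further values given by Proposition 1.

**TABLE I.** Exponent of $N$ in the worst-case ratio of `Ratio`

| $(d,j)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ | $(4,4)$ | $(8,1)$ | $(8,8)$ |
|---|---|---|---|---|---|---|
| Bound from (2) | $1$ | $2$ | $2$ | $4$ | $8$ | $8$ |
| Exact value | $0$ | $1/8$ | $(\sqrt2-1)/2$ | $1/2$ | $7/18$ | $1$ |

*Remark 2 (Does the loss persist when $d$ grows?):* Take a direct sum of $m$ copies of an instance. The greedy gains are nonincreasing within each phase, so visiting the copies cyclically is a valid run. Hence $\rho(mN,mn,mk)\ge\rho(N,n,k)^m$. For example, combining this with Theorem 1 gives

$$\log\rho(N,n,n)=(1+o(1))\frac d8\log\frac Nd$$

whenever $d=4m$, $m$ divides $N$, and $N/d\to\infty$.

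### B. Comparison to the Unwhitened Algorithm

The following bounds use classical constructions [7], [14]. They are included for comparison.

*Proposition 2:* If $1\le j\le d\le n$, then

$$\rho_0(n+d,n,n+d-j)\ge4^{\,j(\lfloor n/d\rfloor-1)}.$$

If $N\ge2n$ and a Hadamard matrix of order $n$ exists, then $\rho_0(N,n,n)=n^n$.

*Proof:* Let $m=\lfloor n/d\rfloor$, $0<\delta<1$, and $c=\sqrt{1-\delta^2}$. Kahan's example [14] in $\mathbb R^m$ is

$$\boldsymbol\phi_i=\delta^i\mathbf e_i-c\sum_{l<i}\delta^l\mathbf e_l\quad(i\le m),\qquad \boldsymbol\phi_{m+1}=-c\sum_{l\le m}\delta^l\mathbf e_l .$$

After $\boldsymbol\phi_1,\dots,\boldsymbol\phi_{l-1}$ are selected, the squared residuals of $\boldsymbol\phi_l,\dots,\boldsymbol\phi_m$ all equal $\delta^{2l}$, and that of $\boldsymbol\phi_{m+1}$ is smaller. So the first phase may select $\boldsymbol\phi_1,\dots,\boldsymbol\phi_m$. Back substitution shows that the coefficient of $\boldsymbol\phi_1$ in $\boldsymbol\phi_{m+1}$ is $-c(1+c)^{m-1}$. Exchanging these two sensors therefore multiplies the determinant by $c^2(1+c)^{2(m-1)}$.

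Take the direct sum of $d$ copies, with one unit vector for each unused coordinate. After $k$ steps, $j$ of the copies still admit this exchange. Letting $\delta\to0$ proves the first claim.

For the second claim, the upper bound is [4, Prop. 1]. For the lower bound, use the first two groups of vectors in the proof of Theorem 2, padded with zero vectors, with $\chi=1$ and $z\to\infty$. Then $\Lambda\to n$. ∎

## VI. Conclusion

The change of basis in the `Ratio` algorithm improves the worst case of greedy sensor selection. At fixed redundancy, it reduces an exponential loss to a polynomial one, whose exponent is given by (3) for every budget. For $N\ge2n$ and $k=n$, it reduces the loss per dimension to $\Theta(\min\{n,\log(N/n)\})$. These results concern the two greedy rules rather than the best polynomial-time algorithm. They do not determine the ratio for $k>n$ at high redundancy, nor the average gain on random instances.

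## Appendix A: Proof of Lemma 2

Put $L(s)=\mathbf 1^{\mathrm T}\boldsymbol\beta(s)=\log\det\mathbf G(e^s)$. For noninteger $x=e^s\ge2d$ and $m=\lceil x\rceil$, the Sherman–Morrison formula gives

$$L'(s)=\frac{x\ell_m}{1-(m-x)\ell_m}.$$

By (1), $\ell_m\le d/x\le\frac12$. Hence

$$0\le L'(s)\le2d,\qquad x\ell_m\ge L'(s)-2d^2e^{-s}. \tag{7}$$

Let $\eta=1/t$ and $s_1=s_0+t$. The assumptions imply $e^{s_0-\eta}\ge2d$. For $s\in[s_0,s_1]$, put $x'=xe^{-\eta}$ and $y_i(s)=\beta_i(s)-\beta_i(s-\eta)\ge0$.

The matrix $\mathbf G(x)-\mathbf G(x')$ is a nonnegative combination of the $\mathbf u_i\mathbf u_i^{\mathrm T}$ with $i\le m$, of total weight $x-x'$. Since $\mathbf G(x)\preceq\mathbf G_m$, the greedy rule (1) gives

$$d-\operatorname{Tr}\big(\mathbf G(x)^{-1}\mathbf G(x')\big)\ge(x-x')\ell_m .$$

The trace equals $\|\mathbf R(x)^{-1}\mathbf R(x')\|_F^2$, which is at least $\sum_ie^{-y_i(s)}$ by triangularity. Together with (7), this yields

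$$\sum_i\big(1-e^{-y_i(s)}\big)\ge(1-e^{-\eta})\big(L'(s)-2d^2e^{-s}\big). \tag{8}$$

Let $\bar{\boldsymbol\beta}(s)$ be the average of $\boldsymbol\beta$ over $[s-\eta,s]$, and put $\mathbf b=(\bar{\boldsymbol\beta}(s_1)-\bar{\boldsymbol\beta}(s_0))/t$. Then $\mathbf b\ge\mathbf 0$, $\mathbf 1^{\mathrm T}\mathbf b\le2d$, and the average of $y_i$ over $[s_0,s_1]$ is $\eta b_i$. By monotonicity and (7), $\boldsymbol\beta-\bar{\boldsymbol\beta}$ is nonnegative with $\ell_1$ norm at most $d\eta$. Thus

$$\|\boldsymbol\beta(s_1)-\boldsymbol\beta(s_0)-t\mathbf b\|_1\le2d\eta,\qquad L(s_1)-L(s_0)\ge t\,\mathbf 1^{\mathrm T}\mathbf b-d\eta. \tag{9}$$

Average (8) over $[s_0,s_1]$. Concavity of $1-e^{-y}$, (9), and $2d^2e^{-s_0}\le d\eta/2$ give

$$\sum_i(1-e^{-\eta b_i})\ge(1-e^{-\eta})\,\mathbf 1^{\mathrm T}\mathbf b-2d\eta^3 .$$

With $\varphi(y)=e^{-y}-1+y\le y^2/2$, this implies

$$\sum_i\varphi(\eta b_i)\le\frac{\eta^2}2\big(\mathbf 1^{\mathrm T}\mathbf b+4d\eta\big). \tag{10}$$

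Set $\hat b_i=(1-e^{-\eta b_i})/\eta\ge0$. We have $b_i-\hat b_i=\varphi(\eta b_i)/\eta$, and $(1-e^{-y})^2\le2\varphi(y)$ for $y\ge0$. Hence (10) gives

$$\|\mathbf b-\hat{\mathbf b}\|_1\le3d\eta,\qquad \|\hat{\mathbf b}\|_2^2\le\mathbf 1^{\mathrm T}\hat{\mathbf b}+7d\eta .$$

Consequently, the vector

$$\mathbf b^*=\tfrac12\mathbf 1+\frac{\hat{\mathbf b}-\frac12\mathbf 1}{\sqrt{1+28\eta}}$$

is nonnegative and lies in the ball of Definition 2. It satisfies $\|\hat{\mathbf b}-\mathbf b^*\|_1\le14\eta\,\|\mathbf b^*-\frac12\mathbf 1\|_1\le7d\eta$.

Thus $\mathbf v=\mathbf 1-\mathbf b^*$ belongs to $\mathcal K$. Since $\mathbf a(s_0)-\mathbf a(s_1)=t\mathbf 1-(\boldsymbol\beta(s_1)-\boldsymbol\beta(s_0))$, the error in the lemma is at most $2d\eta+10d\le12d$. ∎

## Appendix B: Proof of Lemma 3

Let $\Pi$ be the product of the $j$ largest eigenvalues of $\mathbf G_d$. For a $j$-subset $\mathcal I$ of the coordinates, $\prod_{i\in\mathcal I}\mathbf R(d)_{ii}^2$ is a squared minor of $\mathbf R(d)$, so it is at most $\Pi$. Since $\mathcal W$ is the convex hull of the indicator vectors of such subsets,

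$$\boldsymbol\omega^{\mathrm T}\boldsymbol\beta(\log d)\le\log\Pi .$$

It remains to bound $\Pi/V(\mathcal S^{(k)})$. This quotient is one if $j=d$, so let $r=d-j\ge1$.

Let $\mathbf A$ be the inverse of the Gram matrix of $\mathbf u_1,\dots,\mathbf u_d$, with eigenvalues $\mu_1\ge\dots\ge\mu_d\ge1$. By Lemma 1 and Jacobi's identity for complementary minors, adding the sensors in $\mathcal I\subseteq\{1,\dots,d\}$ to $\mathcal S^{(n)}$ multiplies $V$ by the principal minor of $\mathbf A$ on $\mathcal I$. The second phase is therefore Cholesky factorization of $\mathbf A$ with largest-diagonal pivoting. If $p_1,\dots,p_r$ are its pivots, then

$$\frac{\Pi}{V(\mathcal S^{(k)})}=\prod_{i\le r}\frac{\mu_i}{p_i}.$$

By Weyl's inequalities, the Schur complement after $i-1$ steps has trace at least $\mu_i+\dots+\mu_d$. Put $\sigma_i=\mu_i+\dots+\mu_d+i-1$. Since every $\mu_l\ge1$,

$$p_i\ge\frac{\mu_i+\dots+\mu_d}{d-i+1}\ge\frac{\sigma_i}d,\qquad d\le\sigma_i\le d\mu_i .$$

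From $\sigma_i-\sigma_{i+1}=\mu_i-1$ we get $\mu_i/\sigma_i\le\log(\sigma_i/\sigma_{i+1})+1/d$. Summation by parts and (2) then give

$$\sum_{i\le r}\frac{i\mu_i}{\sigma_i}\le\sum_{i\le r}\log\frac{\sigma_i}{\sigma_{r+1}}+d\le\log\det\mathbf A+d\le d(T+2).$$

By the inequality of arithmetic and geometric means,

$$\prod_{i\le r}\frac{\mu_i}{p_i}\le\frac{d^r}{r!}\Big(\frac{d(T+2)}r\Big)^r\le e^{2d}(T+2)^d .\qquad∎$$

## Appendix C: Proof of Lemma 4

***Step 1: An extremal path.*** Consider the tuples $(\mathbf z_0,\dots,\mathbf z_j)$ with $\mathbf z_q\in\tau_q\mathcal K$ for some probability vector $(\tau_0,\dots,\tau_j)$. They form a compact convex set, on which the maximum of $\sum_q(\mathbf c_q-\boldsymbol\omega)^{\mathrm T}\mathbf z_q$ equals $\max_qh(\mathbf c_q-\boldsymbol\omega)$. By the minimax theorem, some tuple makes this sum at least $E(d,j)$ for all $\boldsymbol\omega\in\mathcal W$.

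Concatenate its displacements $\mathbf z_q$, with durations $\tau_q$. This gives a path $\mathbf f:[0,1]\to\mathbb R^d$ with $\mathbf f(0)=\mathbf 0$ and velocity in $\mathcal K$. Put $t_q=\tau_0+\dots+\tau_{q-1}$, so that $\sum_qf_q(t_q)=\sum_q\mathbf c_q^{\mathrm T}\mathbf z_q$.

Mollify the velocity, and then mix it with $\frac12\mathbf 1$ using a small weight $\epsilon>0$. We obtain a $C^2$ path, again called $\mathbf f$, such that

$$\sum_{q=1}^jf_q(t_q)-\max_{\boldsymbol\omega\in\mathcal W}\boldsymbol\omega^{\mathrm T}\mathbf f(1)\ge E(d,j)-\frac\theta2, \tag{11}$$

$$f_i'\le1-\frac\epsilon2,\qquad \sum_if_i'(1-f_i')\ge\frac{\epsilon d}4. \tag{12}$$

In particular, $\sum_if_i'\ge\epsilon d/4$.

We next choose small constants $\eta$ and $\epsilon_1$ and a large constant $A$, in this order, and then let $N$ be large. In Steps 3 and 4, implied constants depend only on $d$, $\epsilon$, and $\mathbf f$.

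***Step 2: The instance.*** For an integer $B$, put $T=B\eta$ and $s_r=r\eta$, and define

$$\boldsymbol\alpha_r=T\,\mathbf f(s_r/T),\qquad \Gamma_{r,i}=e^{\alpha_{r,i}-s_r},\qquad \boldsymbol\Gamma_r=\operatorname{diag}(\Gamma_{r,i}),\qquad 0\le r\le B .$$

For $r<B$, write $\mathbf v_r=(\boldsymbol\alpha_{r+1}-\boldsymbol\alpha_r)/\eta$ and $\mathbf b_r=\mathbf 1-\mathbf v_r$. By concavity, $\mathbf v_r$ satisfies the inequalities (12). Thus $b_{r,i}\ge\epsilon/2$, $\mathbf 1^{\mathrm T}\mathbf b_r\le d$, and $\Gamma_{r+1,i}=\Gamma_{r,i}e^{-\eta b_{r,i}}$. Set

$$N_r=2^d\big\lceil Ae^{T-s_r}\big\rceil,\quad w_{r,i}=\frac{\Gamma_{r,i}-\Gamma_{r+1,i}}{N_r}\quad(r<B),\qquad N_B=2^d,\quad w_{B,i}=\frac{\Gamma_{B,i}}{2^d}.$$

Batch $r$ consists of $N_r$ vectors $(\pm\sqrt{w_{r,1}},\dots,\pm\sqrt{w_{r,d}})^{\mathrm T}$, with all sign patterns occurring equally often. The outer products in batches $r,\dots,B$ sum to $\boldsymbol\Gamma_r$, and $\boldsymbol\Gamma_0=\mathbf I$.

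Take the largest $B$ with $\sum_rN_r\le N$, and pad with zero vectors. These $N$ vectors are the rows of a valid complementary matrix $\mathbf U$, and $T-\log N$ stays bounded as $N\to\infty$.

***Step 3: Comparing the batches.*** Fix $r<B$ and a diagonal matrix $\boldsymbol\Delta$ with $\boldsymbol\Gamma_{r+1}\preceq\boldsymbol\Delta\preceq\boldsymbol\Gamma_r$. Put $\lambda_{r'}=\sum_iw_{r',i}/\Delta_{ii}$. We claim that

$$\lambda_{r'}\ge e^{\epsilon\eta/10}\lambda_r\qquad\text{for all }r'>r. \tag{13}$$

The weights $\pi_i=w_{r,i}/(\Delta_{ii}\lambda_r)$ sum to one, and

$$\frac{\lambda_{r'}}{\lambda_r}=\sum_i\pi_i\frac{w_{r',i}}{w_{r,i}},\qquad \pi_i=\frac{b_{r,i}}{\mathbf 1^{\mathrm T}\mathbf b_r}\,(1+O(\eta)).$$

For small $\eta$, it follows from (12) that $\pi_i\ge\epsilon/(4d)$ and $\sum_i\pi_iv_{r,i}\ge\epsilon/5$. Let $\sigma=s_{r'}-s_r\ge\eta$. For $r'<B$, the definitions give

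$$\log\frac{w_{r',i}}{w_{r,i}}=\alpha_{r',i}-\alpha_{r,i}+O(\sigma/T)+O(1/A). \tag{14}$$

Here we used that $|b_{r',i}-b_{r,i}|=O(\sigma/T)$, and that the derivative of $\log(1-e^{-\eta b})$ in $b$ is at most $1/b$. There are three cases.

*Case i): $r'<B$ and $\sigma\le\epsilon_1T$.* We have $\alpha_{r',i}-\alpha_{r,i}=\sigma(v_{r,i}+O(\epsilon_1))$. Jensen's inequality and (14) give

$$\log\frac{\lambda_{r'}}{\lambda_r}\ge\sigma\Big(\frac\epsilon5-O(\epsilon_1)-O(1/T)\Big)-O(1/A).$$

This is at least $\epsilon\eta/10$ for small $\epsilon_1$ and large $A$ and $T$.

*Case ii): $r'<B$ and $\sigma>\epsilon_1T$.* Since $\sum_if_i'\ge\epsilon d/4$, some $i$ has $\alpha_{r',i}-\alpha_{r,i}\ge\epsilon\epsilon_1T/4$. By (14), this coordinate alone gives (13) for large $T$.

*Case iii): $r'=B$.* Some $i$ has $\alpha_{B,i}\ge\alpha_{r,i}$. For this coordinate, $w_{B,i}/w_{r,i}\ge Ae^{\alpha_{B,i}-\alpha_{r,i}}\ge A$. This gives (13) for large $A$.

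***Step 4: The order of deletion.*** The zero vectors are deleted first. We show by induction that batches $0,\dots,B-1$ are then exhausted in this order.

Suppose that the earlier batches are gone, the later ones are intact, and $m\ge1$ vectors of batch $r<B$ remain. Let $\mathbf G$ be the sum of the outer products of all remaining vectors. Whatever their signs, the diagonal part of $\mathbf G$ is

$$\boldsymbol\Delta=\boldsymbol\Gamma_{r+1}+m\operatorname{diag}(w_{r,i}).$$

Since $(\mathbf G^{-1})_{ii}\ge1/\mathbf G_{ii}$, the average leverage of the $m$ remaining vectors of batch $r$ is

$$\frac{d-\operatorname{Tr}(\mathbf G^{-1}\boldsymbol\Gamma_{r+1})}m\le\frac{d-\operatorname{Tr}(\boldsymbol\Delta^{-1}\boldsymbol\Gamma_{r+1})}m=\lambda_r=O(1/N_r). \tag{15}$$

Consider the deficit $\delta=\log\det\boldsymbol\Delta-\log\det\mathbf G$, which is zero when the batch is intact. By (15), each greedy deletion from this batch lowers $\log\det\mathbf G$ by at most $\lambda_r+\lambda_r^2$, with $\lambda_r$ evaluated at the current $\boldsymbol\Delta$. It lowers $\log\det\boldsymbol\Delta$ by at least $\lambda_r$. Hence, at the current step,

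$$\delta\le N_r\cdot O(N_r^{-2})=O(1/A).$$

The eigenvalues $\nu_i$ of $\boldsymbol\Delta^{-1/2}\mathbf G\boldsymbol\Delta^{-1/2}$ sum to $d$, so $\delta=\sum_i(\nu_i-1-\log\nu_i)$. Therefore $\mathbf G\preceq(1+O(A^{-1/2}))\boldsymbol\Delta$.

Every vector in a batch $r'>r$ thus has leverage at least $\lambda_{r'}/(1+O(A^{-1/2}))$. For large $A$, this exceeds $\lambda_r$ by (13). By (15), the next deletion again comes from batch $r$, which completes the induction.

***Step 5: The two determinants.*** Since $N_B>d$, all $j$ sensors left out by `Ratio` belong to batch $B$. Their Gram determinant is at most the product of the $j$ largest entries of $\boldsymbol\Gamma_B$. By Lemma 1,

$$\log V(\mathcal S^{(k)})\le T\max_{\boldsymbol\omega\in\mathcal W}\boldsymbol\omega^{\mathrm T}\mathbf f(1)-jT .$$

For comparison, choose one vector from batch $r_q=\min\{\lfloor t_qB\rfloor,B-1\}$ for each $q=1,\dots,j$, with independent uniform signs. The expected squared determinant of their first $j$ coordinates is the permanent of $(w_{r_q,i})_{q,i\le j}$, which is at least $\prod_qw_{r_q,q}$.

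By the Cauchy–Binet formula, some choice has a Gram determinant at least this large. In particular, its vectors are distinct. Also, $\log w_{r_q,q}\ge Tf_q(t_q)-T-O(1)$, where the constant now depends on $\eta$ and $A$ too. Leaving out these sensors gives a $k$-subset $\mathcal O$ with

$$\log V(\mathcal O)\ge T\sum_qf_q(t_q)-jT-O(1).$$

Subtracting the two estimates and applying (11) proves the lemma. ∎

## Appendix D: Proof of Proposition 1

If $\mathbf c\le\mathbf 0$, then $\mathbf c^{\mathrm T}\mathbf v$ is maximized over the ball at a point with entries at most $1/2$. Hence

$$h(\mathbf c)=\tfrac12\big(\mathbf 1^{\mathrm T}\mathbf c+\sqrt d\,\|\mathbf c\|_2\big). \tag{16}$$

The choice $\boldsymbol\omega=\mathbf c_0$ gives $E(d,j)\le\max_{q\le j}\frac12(\sqrt{qd}-q)\le d/8$. For $j=d$, this is the only point of $\mathcal W$, which proves the formula for $E(d,d)$. The choice $\boldsymbol\omega=(j/d)\mathbf 1$ gives $E(d,j)\le j$, because $v_i\le1$ and $\mathbf 1^{\mathrm T}\mathbf v\ge0$ on $\mathcal K$.

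For $j<d$, put $\delta=d/j$ and keep only $q=0$ and $q=j$ in (3). By convexity and symmetry, the resulting minimum is attained at a point

$$\boldsymbol\omega=(1-\gamma)\mathbf c_0+\frac\gamma{\delta-1}(\mathbf 1-\mathbf c_0),\qquad\gamma\ge0 .$$

Testing with $\mathbf v=\mathbf c_0\in\mathcal K$ gives $h(\mathbf c_0-\boldsymbol\omega)\ge j\gamma$. By (16),

$$h(\mathbf c_j-\boldsymbol\omega)=\frac j2\left(\sqrt{\delta(1-\gamma)^2+\frac{\delta\gamma^2}{\delta-1}}-1\right).$$

This function decreases on $[0,1-1/\delta]$. It meets $j\gamma$ in that interval at

$$\gamma^*=\frac{\delta-1}{(\sqrt\delta+\sqrt2)^2}.$$

Thus $E(d,j)\ge j\gamma^*$, which is the stated lower bound.

For $j=1$, no value of $q$ was omitted, so it suffices to show that $h(\mathbf c_0-\boldsymbol\omega)\le\gamma$. Equivalently, we need $v_1-\bar v\le1$ on $\mathcal K$, where $\bar v$ is the mean of $v_2,\dots,v_d$. This is immediate if $\bar v\ge0$. Otherwise,

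$$-\bar v\le\sum_{i\ge2}(v_i^2-v_i)\le v_1(1-v_1)\le1-v_1 .\qquad∎$$

## References

[1] L. Liu, C. Hua, J. Xu, G. Leus, and Y. Wang, "Greedy sensor selection: Leveraging submodularity based on volume ratio of information ellipsoid," *IEEE Trans. Signal Process.*, 2023, doi: 10.1109/TSP.2023.3283047.

[2] M. Shamaiah, S. Banerjee, and H. Vikalo, "Greedy sensor selection: Leveraging submodularity," in *Proc. IEEE Conf. Decis. Control*, 2010, pp. 2572–2577.

[3] I. C. F. Ipsen and A. K. Saibaba, "Revisiting column subset selection through the lens of submodularity," 2026, arXiv:2607.13823.

[4] A. Osinsky and I. Kozyrev, "Subset selection for matrices by column exchange," 2026, arXiv:2604.14418.

[5] L. G. Khachiyan, "On the complexity of approximating extremal determinants in matrices," *J. Complexity*, vol. 11, no. 1, pp. 138–153, 1995.

[6] A. Çivril and M. Magdon-Ismail, "On selecting a maximum volume sub-matrix of a matrix and related problems," *Theor. Comput. Sci.*, vol. 410, pp. 4801–4811, 2009.

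[7] M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer, "On largest volume simplices and sub-determinants," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2015, arXiv:1406.3512.

[8] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. ACM Symp. Theory Comput.*, 2015, arXiv:1412.0036.

[9] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *Proc. Conf. Learn. Theory*, 2019, pp. 2210–2258.

[10] Z. Drmač and S. Gugercin, "A new selection operator for the discrete empirical interpolation method—improved a priori error bound and extensions," *SIAM J. Sci. Comput.*, vol. 38, no. 2, pp. A631–A648, 2016.

[11] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 4, pp. 1464–1499, 2013.

[12] Z. Mariet and S. Sra, "Elementary symmetric polynomials for optimal experimental design," 2017, arXiv:1705.09677.

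[13] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, pp. 167–212, 2003.

[14] W. Kahan, "Numerical linear algebra," *Canad. Math. Bull.*, vol. 9, pp. 757–801, 1966.
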